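# Identifying Long-Term Effects from Short Experiments Using Winding Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments are short, treatment effects can last indefinitely, and observational records long enough to show these effects are confounded. Existing ways of combining the two sources give sufficient conditions that restrict the hidden confounder, through surrogates or proxies. We determine exactly how long an experiment must run when the effect is linear and time-invariant and stationary records exist under two treatment policies. The untreated outcome must have the same autocovariance under both policies. The confounder may have any dimension and infinite memory, and its influence on treatment may change arbitrarily with the policy. Under a non-degeneracy condition, an experiment of $L$ periods identifies the effect at all lags if and only if $L>\kappa+m$. Here $\kappa$ is the winding number of the change in the confounding cross-spectrum, and $m$ counts the crossings of the two treatment spectra. We obtain three further results. First, for shorter experiments, a convex program gives sharp bounds on the effect at every finite horizon. Second, for Gaussian data, a sequence of convex programs estimates an identified effect at the minimax rate, which even a long randomized experiment cannot improve. Third, we treat degenerate spectra and vector-valued treatments.

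**Keywords:** long-term causal effects, persistent confounding, time series, invariance, partial identification, Wiener–Hopf factorization

## 1 Notation

We identify a real sequence $(a_k)_{k\in\mathbb Z}$ with the function $a(z)=\sum_k a_kz^k$ on the unit circle $\mathbb T=\{e^{i\omega}\}$. Integrals over $\mathbb T$ use the measure $d\omega/2\pi$. We write
$$\|a\|_{\mathcal A}=\sum_k|a_k|,\qquad \|a\|^2=\sum_k a_k^2,\qquad \|a\|_s^2=\sum_k(1+|k|)^{2s}a_k^2 .$$
Let $\mathcal A$ be the algebra of functions with $\|a\|_{\mathcal A}<\infty$. Its real-valued elements are even in $\omega$. The subalgebra $\mathcal A_+$ consists of the functions with $a_k=0$ for $k<0$. These extend analytically to the unit disc and act on time series by $(aX)_t=\sum_{k\ge0}a_kX_{t-k}$. The cross-spectrum of two stationary series is $S_{AB}(z)=\sum_k\operatorname{Cov}(A_t,B_{t-k})z^k$.

If $a\in\mathcal A$ has no zero on $\mathbb T$, then $\operatorname{wind}(a)$ denotes its winding number around the origin. We use two classical facts about such functions (Böttcher and Silbermann, 1999, Chapter 1).

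- **(W1)** We have $1/a\in\mathcal A$, and $a=\pm z^{\operatorname{wind}(a)}e^{b}$ for some $b\in\mathcal A$.
- **(W2)** If $a\in\mathcal A_+$ and $\operatorname{wind}(a)=0$, then $1/a\in\mathcal A_+$.

For a finite signed measure $\mu$ on $\mathbb T$, let $H[\mu](z)=\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)$. If $\mu$ has a real density $a\in\mathcal A$, we write $H[a]$. In that case $H[a]=a_0+2\sum_{k\ge1}a_kz^k\in\mathcal A_+$, and $\operatorname{Re}H[a]=a$ on $\mathbb T$.

## 2 Introduction

In this work, we determine how long an experiment has to run before it reveals, together with confounded observational data, effects that occur after it has ended. Practitioners rank the measurement of long-term effects among the main challenges of online experimentation (Gupta et al., 2019). The obstacle is *persistent confounding*: hidden variables that influence the treatment as well as both early and late outcomes. A short experiment exposes their influence on early outcomes, but appears to say nothing about later ones.

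We study a linear effect with infinitely many unknown lags, and records from two regimes, such as the periods before and after a product launch or a change of assignment policy. Our main result is that the shortest identifying experiment has length
$$L^*=\max(0,\ \kappa+m+1).$$
The integer $\kappa$ measures how much earlier the confounding reaches the treatment than the outcome. The integer $m$ is the number of frequencies in $(0,\pi)$ at which the two treatment spectra cross. Neither is a measure of how long the effect or the confounder persists. In particular, an experiment of one period can identify an infinite impulse response under a confounder with infinite memory.

We then consider three further settings. In Section 5 the experiment is too short, and we show that the identified set has a convex relaxation that loses nothing at any finite horizon. The same relaxation tells the experimenter whether the experiment was long enough.

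Next, in Section 6, we turn to finite samples. With a sufficiently precise experiment of length $L^*$, confounded records of length $n$ attain a rate that cannot be improved by randomizing the treatment for all $n$ periods.

Last, in Section 7, we drop the non-degeneracy condition. If covariances decay geometrically, any policy change that is visible in the second moments makes some finite experiment sufficient. We also give the exact length for vector-valued treatments when one treatment spectrum dominates the other.

## 3 Related work

Work on long-term effects can be grouped by how it restricts the hidden variables: (i) short-term outcomes are valid surrogates (Athey et al., 2019), (ii) confounding acts only through short-term potential outcomes (Athey et al., 2020), or (iii) the state is observed and Markov (Tran et al., 2024). Imbens et al. (2022) and Ghassami et al. (2022) allow persistent confounding. The former require sequentially structured short-term outcomes that are complete proxies for the confounder. In a linear model, this bounds the dimension of the confounder by that of the proxies. Kawato (2026) gives conditions on what a short experiment should measure.

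Our criterion needs no proxies and no bound on the dimension of the confounder, and it is necessary as well as sufficient. In exchange we assume a linear effect and a second regime, so the models are not nested. We know of no earlier exact characterization of the required length under unrestricted persistent confounding.

For time series, Liang and Recht (2023) study our outcome model under long randomized experiments. Thams et al. (2024) handle hidden confounding with an instrumental series. Hochsprung et al. (2025) give sufficient conditions for generic identification in a finite-order autoregression with a known graph. We require neither an instrument nor a finite order.

Comparing regimes is an established source of identification (Söderström et al., 1976; Rigobon, 2003; Peters et al., 2016), as is the use of an untreated reference population (Richardson and Tchetgen Tchetgen, 2022). The causal Dantzig (Rothenhäusler et al., 2019) uses regimes in which the covariance between treatment and disturbance stays fixed, whereas we let it change arbitrarily. Ilse et al. (2021) replace hidden confounders by a latent copy of the treatment, a device we use in Lemma 4.1. They also derive a static counterpart of the quadratic constraint in that lemma.

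Our proofs draw on classical function theory. When one treatment spectrum dominates the other, our uniqueness question becomes a Nehari problem (Nehari, 1957; Adamyan et al., 1968). The role of winding numbers there is known from Poreda (1972), and that of partial indices from Dym and Gohberg (1983); see also Glader and Wegert (2008). When the spectra cross, we combine this theory with the argument behind the Sturm–Hurwitz theorem on sign changes (Hurwitz, 1903).

## 4 The length of an identifying experiment

### 4.1 Setting

Under a treatment path $x$, the outcome at time $t\in\mathbb Z$ is
$$Y_t(x)=U_t+\sum_{k\ge0}g_kx_{t-k}. \tag{1}$$
The *effect* $G=\sum_kg_kz^k\in\mathcal A_+$ is unknown. The *total effect* $G(1)$ is the long-run effect of permanently raising the treatment by one unit. The untreated outcome $U$ is hidden and is not affected by treatment.

In regime $e\in\{1,2\}$, a policy generates treatments $X^e$ from past treatments, past outcomes and arbitrary hidden variables. We observe $X^e$ and $Y^e=U^e+GX^e$. Policies may be nonlinear, and treatments may be discrete.

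**Assumption 1.** Each pair $(X^e,U^e)$ is second-order stationary with summable auto- and cross-covariances, and $U^1$ and $U^2$ have the same autocovariance.

The means are unrestricted, so comparing levels between the regimes says nothing about $G$. Writing $\Delta S=S^1-S^2$, define
$$D=\Delta S_{XX},\qquad K=\Delta S_{YX},\qquad V=\Delta S_{YY},\qquad c=\Delta S_{UX}=K-GD .$$
The first three functions are observable. The function $c$ describes the change in confounding and is unknown.

**Assumption 2.** The function $c$ has no zero on $\mathbb T$. The function $D$ has finitely many zeros on $\mathbb T$ and changes sign at each of them.

Let $\kappa=\operatorname{wind}(c)$. Since $D$ is even, its zeros are the frequencies $\pm\omega_1,\dots,\pm\omega_m$, for some $m\ge0$ and $0<\omega_1<\dots<\omega_m<\pi$.

In an *experiment of length $L\ge0$*, units follow one of the regimes until time $-1$. In periods $0,\dots,L-1$, the experimenter chooses their treatments, possibly at random and adaptively, or leaves them to the policy. All treatments and outcomes before time $L$ are recorded.

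The *identified set* $\mathcal I_L$ consists of the effects of all models that satisfy (1) and Assumption 1 and reproduce the laws of both regimes and of every experiment of length $L$.

### 4.2 Replacing experiments by an equation on the circle

For a candidate effect $F\in\mathcal A_+$, the spectrum of the residual $Y-FX$ differs between the regimes by
$$R_F=V-2\operatorname{Re}(F\bar K)+D|F|^2 .$$
Assumption 1 gives $R_G=0$, and therefore
$$R_{G+h}=D|h|^2-2\operatorname{Re}(h\bar c). \tag{2}$$

**Lemma 4.1.** Under Assumption 1, $\mathcal I_L=\{F\in G+z^L\mathcal A_+ : R_F=0\}$.

The proof is in Appendix B. We also consider the relaxation
$$\mathcal C_L=\{F\in G+z^L\mathcal A_+ : DR_F\le0\text{ on }\mathbb T\}\supseteq\mathcal I_L .$$
This set is convex, because the quadratic term of $DR_F$ is $D^2|F|^2$. It depends only on the observable quantities $D,K,V$ and $g_0,\dots,g_{L-1}$.

### 4.3 Solving the equation

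First, we remove $c$ from (2). By (W1), $c=\pm z^\kappa e^b$ with $b\in\mathcal A$. Let $b_-=\sum_{k<0}b_kz^k$, and put
$$\rho=e^{b_-+\bar b_-},\qquad \psi=\pm e^{\,b-b_--\bar b_-}.$$
Then $c=z^\kappa\rho\psi$, where $\rho>0$ and $\psi,1/\psi\in\mathcal A_+$. Substitute $h=z^\kappa\psi u$ and $d=D/\rho$. We have $h\in z^L\mathcal A_+$ if and only if $u\in z^{L-\kappa}\mathcal A_+$, and
$$h\bar c=\rho|\psi|^2u,\qquad R_{G+h}=\rho|\psi|^2\big(d|u|^2-2\operatorname{Re}u\big). \tag{3}$$
We also need the trigonometric polynomial
$$P(\omega)=\operatorname{sign}\big(D(1)\big)\prod_{j=1}^m(\cos\omega-\cos\omega_j).$$
It has degree $m$ and simple zeros, and it has the same sign as $D$ and $d$ at every frequency.

Second, suppose that $L>\kappa+m$ and $G+h\in\mathcal C_L$. By (3), $Pd|u|^2\le2P\operatorname{Re}u$ everywhere. The function $u$ contains only powers $z^k$ with $k>m$, so $\int Pu=0$. Hence
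$$\int Pd\,|u|^2\le0 .$$
Since $Pd>0$ outside a finite set, we get $u=0$. Thus $\mathcal C_L=\{G\}$.

Last, suppose that $L\le\kappa+m$. We construct a second solution. Where $u\ne0$, the equation $d|u|^2=2\operatorname{Re}u$ says that $\operatorname{Re}(1/u)=d/2$, which is linear in $1/u$. Let $P'=dP/d\omega$ and
$$\Phi_0=H[d/2]+i\lambda P',\qquad\lambda>0 .$$
The function $iP'$ has real coefficients and degree at most $m$. So $z^m\Phi_0\in\mathcal A_+$ and $\operatorname{Re}\Phi_0=d/2$. Choose $\lambda$ so large that $\operatorname{Im}\Phi_0$ has the sign of $P'$ at each of the $2m$ zeros of $P$. Then $\Phi_0$ has no zero on $\mathbb T$.

Consider the arcs between consecutive zeros of $P$. Where $P>0$, the curve $\Phi_0$ moves from the positive to the negative imaginary axis through the right half-plane. Where $P<0$, it moves back through the left half-plane. Each arc changes the argument by $-\pi$, so $\operatorname{wind}(\Phi_0)=-m$. This also holds for $m=0$, since $\Phi_0$ then stays in one half-plane.

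By (W2), $z^m\Phi_0$ is invertible in $\mathcal A_+$. Consequently
$$u_0=1/\Phi_0 \tag{4}$$
lies in $z^m\mathcal A_+$, has a nonzero coefficient at $z^m$, and satisfies $d|u_0|^2=2\operatorname{Re}u_0$. For $h=z^\kappa\psi u_0$, Lemma 4.1 gives $G+h\in\mathcal I_L$. Moreover, $h(1)=2c(1)/D(1)\ne0$. At $z=1$ all quantities in (2) are real, so every solution has $h(1)\in\{0,\,2c(1)/D(1)\}$. We have proved the following theorem.

**Theorem 4.2 (Exact length).** Suppose that Assumptions 1 and 2 hold.

1. If $L>\kappa+m$, then $\mathcal I_L=\mathcal C_L=\{G\}$.
2. If $L\le\kappa+m$, then $\mathcal I_L$ contains an effect that first differs from $G$ at lag $\kappa+m$. The total effect takes exactly two values on $\mathcal I_L$, namely $G(1)$ and $G(1)+2c(1)/D(1)$.

The experimenter does not need to know $\kappa$. The experiment is long enough exactly when the observable convex set $\mathcal C_L$ is a single point.

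### 4.4 Case study: three policy changes

If one coefficient of $c$ satisfies $|c_k|>\sum_{j\ne k}|c_j|$, then $\kappa=k$. More generally, for continuously differentiable $c$ and $\varphi=c/|c|$, Parseval's identity gives $\kappa=-i\int\bar\varphi\varphi'=\sum_kk\varphi_k^2$. Thus $\kappa$ is the mean lag of the whitened cross-covariance. In the examples below, all noise terms and hidden sources are independent.

*A launch with a persistent confounder.* Let $X^2=0$. Let $Z$ be any hidden series with summable covariances and positive spectrum. Suppose $X^1_t=Z_t+\text{noise}$ and $U_t=Z_{t-k}+\text{noise}$, with $k\ge0$. Then $c=z^kS_{ZZ}$ and $D>0$, so $L^*=k+1$. This holds however slowly $Z$ and $G$ decay, and the analyst need not know that the confounding has this form.

*A launch with feedback.* Let $X^2=0$ and $X^1_t=U_{t-1}+\text{noise}$, with $S_{UU}>0$. Then $\kappa=-1$ and $m=0$, so no experiment is needed.

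*Crossing spectra.* Let $U$ and $Z$ be white with unit variance, let $X^1_t=U_t+Z_t+Z_{t-1}$, and let $X^2$ be independent white noise of variance $3$. Then $c=1$ and $D=2\cos\omega$, so $\kappa=0$, $m=1$ and $L^*=2$. Indeed, $h=z$ makes (2) vanish, so one period is not enough.

## 5 Bounds in the unidentified case

When the experiment is too short, $\mathcal I_L$ is not convex: the total effect takes exactly two values on it. This nonconvexity disappears at every finite horizon.

**Theorem 5.1 (Sharp bounds).** Suppose that Assumptions 1 and 2 hold. For all $L,T\ge0$, the set $\{(f_0,\dots,f_T):F\in\mathcal I_L\}$ is dense in $\{(f_0,\dots,f_T):F\in\mathcal C_L\}$.

In particular, the effect after $T$ periods of sustained treatment is $\sum_{k\le T}g_k$. Its sharp lower and upper bounds are the infimum and supremum of the linear function $\sum_{k\le T}f_k$ over the convex set $\mathcal C_L$.

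## 6 Estimation in the Gaussian case

Fix known constants $s>1/2$ and $B>0$, and let $\mathcal G=\{F\in\mathcal A_+:\|F\|_s\le B\}$. Fix Gaussian laws of $(X^e,U^e)$ whose spectra and cross-spectra have finite $\|\cdot\|_s$ norm, and let $G$ range over $\mathcal G$.

We observe $n$ consecutive periods of each regime. The experiment supplies an estimate $\hat g$ of $G_{<L}=\sum_{k<L}g_kz^k$. We assume that $\|\hat g-G_{<L}\|\le\delta_n$ with probability at least $1-\alpha$, where $\alpha>0$ is fixed and $\delta_n\to0$. With $N$ independent experimental units, differences of means give $\delta_n=O(N^{-1/2})$.

Let $J=\lceil n^{1/(2s+1)}\rceil$. Form $\hat D,\hat K,\hat V$, and hence $\hat R_F$, from the sample covariances at lags $|k|\le J$. Define the compact convex set
$$\hat{\mathcal C}=\Big\{F\in\mathcal G:\ \deg F\le J,\quad\|F_{<L}-\hat g\|\le\delta_n,\quad\hat D\hat R_F\le\tfrac1{\log n}\text{ on }\mathbb T\Big\}.$$
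Starting from any $F^{(0)}\in\hat{\mathcal C}$, take the Gauss–Newton steps
$$F^{(j+1)}\in\operatorname*{arg\,min}_{F\in\hat{\mathcal C}}\ \big\|\hat R_F-\hat D\,|F-F^{(j)}|^2\big\|. \tag{5}$$
The expression inside the norm is affine in $F$, so each step is a convex program in $J+1$ variables. Let $\hat G$ be the result of $\lceil\log_2n\rceil$ steps, with $\hat G=0$ if $\hat{\mathcal C}$ is empty.

**Theorem 6.1 (Minimax rate).** Let $\varepsilon_n=n^{-s/(2s+1)}$.

1. Suppose that Assumptions 1 and 2 hold and that $L>\kappa+m$. There is a constant $M$ such that, for all large $n$ and all $G\in\mathcal G$,
$$\Pr\big(\|\hat G-G\|\le M(\varepsilon_n+\delta_n)\big)\ge1-2\alpha .$$
2. Suppose that the two records are independent and that each $U^e$ contains an additive Gaussian white noise of positive variance, independent of $X^e$ and of the rest of $U^e$. There is $\gamma>0$ such that the following holds for all large $n$. For every estimator based on the records and the exact value of $G_{<L}$, some $G\in\mathcal G$ makes its error at least $\gamma\varepsilon_n$ with probability at least $1/8$.

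The lower bound also applies when the treatment is randomized in all $n$ periods. Once $\delta_n=O(\varepsilon_n)$, confounding therefore costs only a constant factor.

## 7 Identification in the degenerate and multivariate cases

Assumption 2 is needed for the exact formula. For geometrically decaying covariances, the existence of a finite identifying experiment does not depend on it.

**Theorem 7.1 (Any visible policy change suffices).** Suppose that Assumption 1 holds and that the covariances of each $(X^e,U^e)$ decay geometrically. Then $\mathcal I_L=\{G\}$ for some finite $L$ if and only if the regimes differ in at least one auto- or cross-covariance of $(X,Y)$.

Now let $X_t,Y_t\in\mathbb R^p$, so that $G$, $D$ and $c$ are $p\times p$ matrix functions. If $c$ is invertible on $\mathbb T$, a theorem of Gohberg and Krein (1960) gives a factorization
$$c=c_+\Lambda c_-,\qquad\Lambda=\operatorname{diag}(z^{\kappa_1},\dots,z^{\kappa_p}).$$
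Here $c_+$ and $c_+^{-1}$ contain only nonnegative powers of $z$, while $c_-$ and $c_-^{-1}$ contain only nonpositive powers. All four have summable, possibly complex, coefficients. The *partial indices* $\kappa_1,\dots,\kappa_p$ are unique up to order.

**Theorem 7.2 (Vector-valued treatments).** Suppose that Assumption 1 holds, and that on $\mathbb T$ the matrix $c$ is invertible and $D$ is positive definite. If $L>\max_i\kappa_i$, then $\mathcal I_L=\{G\}$. Otherwise the total effect $G(1)$ is not identified.

## 8 Conclusion

For linear effects and two confounded regimes, the length of experiment needed to learn all long-term effects is determined by a winding number and a crossing number. Below this length, convex programs give sharp bounds at every finite horizon. At or above it, they estimate the whole effect from Gaussian records at the minimax rate.

Three questions remain: (i) the exact length for vector-valued treatments when $D$ is indefinite, (ii) the optimal dependence of the estimation constant on $c$ and $D$, and (iii) extensions to nonlinear or heterogeneous effects.

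## Appendix A. Limitations of the results

Equation (1) requires the effect to be linear, constant over time and the same for all units. Assumption 1 fails if the autocovariance of the untreated outcome changes between the regimes.

Our impossibility statements refer to the model defined by Assumption 1. For Gaussian data, they remain true if $U^1$ and $U^2$ are required to have the same law up to a shift, because the alternative disturbances constructed below are Gaussian. For non-Gaussian data, this stronger requirement may identify more.

The constant in Theorem 6.1 depends on the confounding and may be large when $c$ is close to zero.

## Appendix B. Proofs

### Proof of Lemma 4.1

Let $F\in\mathcal I_L$. Consider the experiment that randomizes $x_0\in\{0,1\}$ and sets $x_1=\dots=x_{L-1}=0$. The difference in mean outcomes at time $t<L$ is $g_t$ in one model and $f_t$ in the other. Hence $F-G\in z^L\mathcal A_+$. In the model with effect $F$, the untreated outcome is $Y-FX$, so Assumption 1 gives $R_F=0$.

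Conversely, let $h=F-G\in z^L\mathcal A_+$ and $R_F=0$. In each regime, keep the policy and all hidden variables. Following Ilse et al. (2021), add a latent copy $W$ of the treatment path that arises without intervention. Interventions do not affect $W$. Define a new model with effect $F$ and untreated outcome $U'=U-hW$. Its outcomes are
$$Y'_t(x)=Y_t(x)+\sum_{k\ge L}h_k\,(x_{t-k}-W_{t-k}).$$
Without intervention $x=W$, so the observed paths are unchanged. In particular $U'=Y-FX$, which satisfies Assumption 1 because $R_F=0$.

In an experiment of length $L$, the path $x$ agrees with $W$ at negative times, so the sum vanishes for every $t<L$. By induction on $t$, both models produce the same treatments and outcomes throughout the experiment. ∎

### Proof of Theorem 5.1

By Theorem 4.2 we may assume $L\le\kappa+m$. Let $\ell=L-\kappa$. In the coordinates (3), $\mathcal C_L$ consists of the $u\in z^\ell\mathcal A_+$ with $|u-1/d|\le1/|d|$ wherever $d\ne0$. The plan is to concentrate the slack in this inequality on finitely many frequencies, as in Carathéodory's approximation of bounded analytic functions by Blaschke products.

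**Step 1: reduction to a strictly feasible point.** Let $u_1$ correspond to a point of $\mathcal C_L$, and let $u_0$ be as in (4). For $\tau\in(0,1)$, put $u=(1-\tau)u_1+\tau u_0/2$.

Where $d\ne0$, the values $0$ and $u_0$ are distinct points on the boundary of the disc with centre $1/d$ and radius $1/|d|$. So $u$ lies in the interior of that disc. At the finitely many zeros of $d$ we have $u_0\ne0$, so $u\ne0$ there for all but finitely many $\tau$. Since $u\to u_1$ as $\tau\to0$, it suffices to match the effect corresponding to such a $u$ exactly up to lag $T$.

Let $\Phi=1/u\in\mathcal A$ and $\sigma=\operatorname{Re}\Phi-d/2$. Strict feasibility gives $\sigma d>0$ wherever $d\ne0$. By continuity, $\sigma$ vanishes at the zeros of $d$, and it changes sign there. The function $\Phi$ is meromorphic in the disc and continuous near $\mathbb T$. It has finitely many poles, and no zeros except possibly at the origin.

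**Step 2: an integral representation at the crossings.** Let $\omega_*$ be a zero of $d$. For $0<r<1$,
$$\operatorname{Im}H[\sigma](re^{i\omega_*})=\int Q_r(\omega_*-\theta)\,\sigma(\theta)\,\frac{d\theta}{2\pi},\qquad Q_r(x)=\frac{2r\sin x}{1-2r\cos x+r^2}.$$
As $r\to1$, the left side converges because $H[\sigma]\in\mathcal A_+$. The kernel converges to $\cot(x/2)$, uniformly away from $x=0$, and $|Q_r(x)|\le|\cot(x/2)|$.

Near $\omega_*$ the integrand has constant sign, since both factors change sign there. Fatou's lemma shows that $\cot((\omega_*-\theta)/2)\,\sigma(\theta)$ is integrable. Dominated convergence and $\sigma(\omega_*)=0$ then give
$$H[\sigma](e^{i\omega_*})=i\int\cot\frac{\omega_*-\theta}{2}\,\sigma(\theta)\,\frac{d\theta}{2\pi}. \tag{6}$$

**Step 3: discretizing the slack.** Richter's theorem (1957) states that, for a finite positive measure on a measurable space and finitely many integrable functions, some finitely supported positive measure on that space gives these functions the same integrals.

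Fix $N\ge|\ell|$. Apply the theorem to $|\sigma|\,d\theta/2\pi$ on $\{d\ne0\}$, with the functions
$$\operatorname{sign}(d)\cos k\theta\quad(0\le k\le N),\qquad\operatorname{sign}(d)\cot\frac{\pm\omega_j-\theta}{2}\quad(1\le j\le m).$$
Multiply the resulting measure by $\operatorname{sign}(d)$ and average it with its reflection under $\theta\mapsto-\theta$. The averaging preserves the matched integrals, because $\sigma$ and $d$ are even and the span of the functions is invariant under reflection.

We obtain a symmetric signed measure $\mu$ with finitely many atoms. Each atom lies in $\{d\ne0\}$ and has the sign of $d$. The function $E=H[\mu]-H[\sigma]$ has the following properties.

- It is analytic in the disc, has real coefficients, and vanishes to order at least $N+1$ at the origin.
- It is continuous on the closed disc away from the atoms, and $\operatorname{Re}E=-\sigma$ on $\mathbb T$ away from the atoms.
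- It vanishes at the zeros of $d$, by (6).

**Step 4: counting zeros.** Let $\Psi_t=\Phi+tE$ for $t\in[0,1]$. We claim that each $\zeta\in\mathbb T$ has a neighbourhood in which no $\Psi_t$ vanishes inside the disc.

If $d(\zeta)=0$, then $\Psi_t(\zeta)=\Phi(\zeta)\ne0$. If $d(\zeta)\ne0$ and $\zeta$ is not an atom, then
$$\operatorname{Re}\Psi_t(\zeta)=d(\zeta)/2+(1-t)\sigma(\zeta), \tag{7}$$
which has the sign of $d(\zeta)$. In both cases the claim follows from joint continuity in $(t,z)$.

If $\zeta$ is an atom, separate the term $t\mu(\{\zeta\})\frac{\zeta+z}{\zeta-z}$. In the disc, its real part is zero or has the sign of $d(\zeta)$. The remainder is continuous at $\zeta$, with real part given by the right side of (7). This proves the claim.

By compactness, there is $r_0<1$ such that no $\Psi_t$ has a zero or a pole in $r_0\le|z|<1$. All $\Psi_t$ have the same poles in the disc. By the argument principle on $|z|=r_0$, the functions $\Psi_1$ and $\Phi$ have the same number of zeros. They also have the same order at the origin, because $N\ge|\ell|$. Hence $\Psi_1$ has no zero in the punctured disc.

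**Step 5: an exact solution.** Let $q$ be the monic real polynomial with a simple zero at each atom. Then $q\Psi_1\in\mathcal A$, and it has no zero on $\mathbb T$. By (W1), $v=1/\Psi_1=q/(q\Psi_1)$ belongs to $\mathcal A$.

The function $v$ is analytic in the punctured disc, is continuous up to $\mathbb T$, and has the same order at the origin as $u$. Thus $v\in z^\ell\mathcal A_+$. It vanishes at the atoms, and elsewhere (7) gives $\operatorname{Re}(1/v)=d/2$. So $d|v|^2=2\operatorname{Re}v$ on $\mathbb T$, and $G+z^\kappa\psi v\in\mathcal I_L$.

Finally, $v-u=-Euv$ has order at least $N+1+2\ell$ at the origin. For large $N$, the effects corresponding to $u$ and $v$ agree up to lag $T$. ∎

### Proof of Theorem 6.1

Constants $C$ may depend on $s,B,L,\alpha$ and the laws of $(X^e,U^e)$, but not on $G$ or $n$. Write $a_{[J]}$ for the truncation of $a$ to $|k|\le J$. Then
$$\|a-a_{[J]}\|\le J^{-s}\|a\|_s,\qquad\|a-a_{[J]}\|_{\mathcal A}\le CJ^{1/2-s}\|a\|_s .$$
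In particular, closed balls of $\|\cdot\|_s$ are compact in $\mathcal A$. Since $s>1/2$, we also have $\|ab\|_s\le C\|a\|_s\|b\|_s$. So all observed spectra have $\|\cdot\|_s$ norm at most $C$.

**Step 1: coverage.** By Isserlis' formula and summability of the covariances, each sample covariance at a lag $|k|\le J$ has mean squared error at most $C/n$. Centring by sample means does not change this. It adds products of two centred Gaussian averages, each of variance $O(1/n)$.

Together with the truncation bounds, this gives $\mathbb E\|\hat D-D\|\le C\varepsilon_n$ and $\mathbb E\|\hat D-D\|_{\mathcal A}\le C\sqrt J\varepsilon_n$, and likewise for $\hat K$ and $\hat V$. By Markov's inequality, there is an event of probability at least $1-2\alpha$ on which these six errors satisfy the same bounds with a larger $C$, and $\|\hat g-G_{<L}\|\le\delta_n$. We work on this event.

Uniformly over $F\in\mathcal G$ and over $\mathbb T$,
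$$|\hat D\hat R_F-DR_F|\le C\sqrt J\varepsilon_n,\qquad|DR_{G_{[J]}}|\le C\sqrt J\varepsilon_n .$$
Since $\sqrt J\varepsilon_n=o(1/\log n)$, for large $n$ we have $G_{[J]}\in\hat{\mathcal C}$, and every $F\in\hat{\mathcal C}$ satisfies $DR_F\le2/\log n$.

**Step 2: localization.** Let $\beta_n$ be the supremum of $\|h\|_{\mathcal A}$ over all $h\in\mathcal A_+$ with
$$\|h\|_s\le2B,\qquad\|h_{<L}\|\le2\delta_n,\qquad D\big(D|h|^2-2\operatorname{Re}(h\bar c)\big)\le2/\log n .$$
By Step 1 and (2), $\|F-G\|_{\mathcal A}\le\beta_n$ for all $F\in\hat{\mathcal C}$. We have $\beta_n\to0$. Otherwise compactness would give a nonzero limit $h$ with $G+h\in\mathcal C_L$, contradicting Theorem 4.2.

**Step 3: linear stability.** Let $h\in z^L\mathcal A_+$. Since $L>\kappa$, the function $u$ in (3) contains only positive powers, so $\|u\|^2=2\|\operatorname{Re}u\|^2$. The functions $\rho$ and $|\psi|$ are bounded above and away from zero, so $\|h\|\le C\|\operatorname{Re}(h\bar c)\|$. For a general $h\in\mathcal A_+$, applying this to $h-h_{<L}$ gives
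$$\|h\|\le C\big(\|\operatorname{Re}(h\bar c)\|+\|h_{<L}\|\big). \tag{8}$$

**Step 4: contraction.** Let $F\in\hat{\mathcal C}$, $h=F-G$ and $h^{(j)}=F^{(j)}-G$. By (2),
$$R_F-D|F-F^{(j)}|^2=-2\operatorname{Re}(h\bar c)+D\Big(2\operatorname{Re}\big(h\,\overline{h^{(j)}}\big)-|h^{(j)}|^2\Big).$$
The last term has norm at most $C\beta_n\|h^{(j)}\|$. Replacing $D,K,V$ by their estimates changes the left side by at most $C\varepsilon_n$ in norm. So the objective in (5) differs from $2\|\operatorname{Re}(h\bar c)\|$ by at most $C(\varepsilon_n+\beta_n\|h^{(j)}\|)$.

Comparing the minimizer with the feasible point $G_{[J]}$ and using (8), we obtain
$$\|h^{(j+1)}\|\le C(\varepsilon_n+\delta_n)+C\beta_n\|h^{(j)}\| .$$
For large $n$ we have $C\beta_n\le1/2$. After $\lceil\log_2n\rceil$ steps the error is at most $2C(\varepsilon_n+\delta_n)+\beta_n/n$. This proves part 1.

**Step 5: the lower bound.** For $\xi\in\{\pm1\}^J$, let $G_\xi=\eta n^{-1/2}\sum_{k=1}^J\xi_kz^{J+k}$. For a small constant $\eta>0$, all $G_\xi$ lie in $\mathcal G$. For large $n$, they vanish at all lags below $L$.

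Give the estimator the entire treatment paths, and the paths of $U^e$ without their white noise. The law of these paths does not depend on $\xi$, and what remains is a regression with independent Gaussian errors. If $\xi$ and $\xi'$ differ in one coordinate, the Kullback–Leibler divergence between the two data laws is at most $C\eta^2$. For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$.

Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\xi$ has expected Hamming error at least $J/4$ for some $\xi$. As this error is at most $J$, it is at least $J/8$ with probability at least $1/8$. Apply this to the signs of the estimated coefficients. Each wrong sign contributes at least $\eta^2/n$ to the squared error, and $J/n\ge\varepsilon_n^2$. This proves part 2. ∎

### Proof of Theorem 7.1

If the regimes have the same covariances, then $D=K=V=0$. Lemma 4.1 gives $\mathcal I_L=G+z^L\mathcal A_+$ for every $L$.

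Otherwise $c$ and $D$ are not both identically zero, since that would give $K=0$ and, through $R_G=0$, also $V=0$. Both functions are analytic near $\mathbb T$, so each is identically zero or has finitely many zeros there. Let $G+h\in\mathcal I_L$. If $c=0$, then (2) gives $D|h|^2=0$, so $h=0$.

If $c$ is not identically zero, write $c=qc_1$. Here $q$ is a real polynomial that carries the zeros of $c$ on $\mathbb T$, and $c_1\in\mathcal A$ has none. Factor $c_1=z^\kappa\rho\psi$ as in Section 4.3, and put
$$u=z^{-\kappa}h\bar q/\psi\in z^{L-\kappa-\deg q}\mathcal A_+ .$$
Then $R_{G+h}=0$ reads
$$2\operatorname{Re}u=\frac{D|h|^2}{\rho|\psi|^2}.$$

If $D=0$ and $L>\kappa+\deg q$, then $u$ contains only positive powers and has zero real part. So $u=0$ and $h=0$.

If $D$ is not identically zero, let $2m$ be its number of sign changes. Build $P$ from these frequencies as in Section 4.3, with its sign chosen so that $PD\ge0$. For $L>\kappa+\deg q+m$ we have $\int Pu=0$. Hence $\int PD|h|^2/(\rho|\psi|^2)=0$, and again $h=0$. ∎

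### Proof of Theorem 7.2

The proof of Lemma 4.1 applies to vectors, with one experiment for each coordinate of the treatment. Thus $G+h\in\mathcal I_L$ if and only if the entries of $h$ lie in $z^L\mathcal A_+$ and
$$hDh^*=hc^*+ch^*, \tag{9}$$
where $^*$ denotes the conjugate transpose on $\mathbb T$. Let $\kappa=\max_i\kappa_i$.

Suppose that $L>\kappa$, and put $u=c_+^{-1}hc_-^*$. This function contains only powers $z^k$ with $k\ge L$. Equation (9) becomes
$$u\tilde Du^*=u\Lambda^*+\Lambda u^*,\qquad\tilde D=(c_-^*)^{-1}Dc_-^{-1}.$$
The matrix $u\Lambda^*$ contains only positive powers, so the right side integrates to zero. Since $\tilde D$ is positive definite, $u=0$.

Suppose that $L\le\kappa$, and choose $i$ with $\kappa_i=\kappa$. Let $a$ and $b$ be the $i$th columns of $c_+$ and $c_-^{-1}$. Then $cb=z^\kappa a$, where $a$ contains only nonnegative powers and $b$ only nonpositive powers. Since $c$ has real coefficients, the real parts of the coefficients of $(a,b)$ satisfy the same relation, and so do the imaginary parts. We may therefore take $(a,b)$ to be a nonzero pair with real coefficients.

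In the identity $c_-b=z^\kappa\Lambda^{-1}c_+^{-1}a$, the left side contains only nonpositive powers and the right side only nonnegative powers. Both sides therefore equal a constant nonzero vector. It follows that $b$, and hence $a$, vanishes nowhere on $\mathbb T$.

Let $d=b^*Db>0$. The function $H[d/2]$ has positive real part, so $u=1/H[d/2]$ lies in $\mathcal A_+$ by (W2). Put $h=z^\kappa u\,ab^*$, whose entries lie in $z^L\mathcal A_+$. Then
$$hc^*=u\,aa^*,\qquad hDh^*=d|u|^2aa^* .$$
Since $d|u|^2=2\operatorname{Re}u$, equation (9) holds. Finally, $h(1)=u(1)a(1)b(1)^*\ne0$, so the total effect is not identified. ∎
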